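# A Nonoscillation Theorem for Time-Dependent Gradient Flows, with Application to the Multipliers of a Continuous Augmented Lagrangian Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that trajectories of $x'=-\nabla_xF(t,x)$ do not oscillate when $F$ is $C^1$, has a locally Lipschitz gradient in $x$, and is definable in a polynomially bounded o-minimal structure. That is, each trajectory eventually stays inside or outside any given definable set. We apply this to a continuous-time regularized augmented Lagrangian method whose penalty parameter tends to infinity. For analytic data and suitable definable parameter schedules, every bounded trajectory converges, and its multiplier estimate either converges to a Lagrange multiplier or diverges in a limiting direction. No constraint qualification is needed. An example shows that repeated doubling of the penalty parameter can destroy convergence.

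## 1. Introduction

Consider the problem
$$\min f(x)\quad\text{s.t.}\quad c(x)=0, \tag{1}$$
where $f:\mathbb R^n\to\mathbb R$, and $c:\mathbb R^n\to\mathbb R^m$ has Jacobian $A$. The augmented Lagrangian of Hestenes [1] and Powell [2] is
$$L(x,\lambda,\sigma)=f(x)-\lambda^Tc(x)+\tfrac\sigma2\|c(x)\|^2 .$$
Zhang and Ni [3] replace its minimization by one linear system per iteration,
$$(B+\mu I+\sigma A^TA)\,\Delta x=-\nabla_xL(x,\lambda,\sigma), \tag{2}$$
with $B\succeq0$ and $\mu>0$. When $\sigma\to\infty$, they show that some accumulation point is a KKT point, is an infeasible stationary point, or violates the constraint qualification RCPLD [4]. For (1), RCPLD means that $A$ has locally constant rank. Their result leaves open whether the primal variable and the multiplier estimate converge.

Convergence of whole sequences is known for Lagrangian methods under regularity of the constraints [5, 6]. It is also known for a quadratic penalty method in a setting where the multiplier estimates stay bounded [7]. Without such conditions, the multiplier estimate magnifies the constraint residual by the unbounded factor $\sigma$, so even convergence of $x$ says little about it. We study this question in continuous time, through the following property.

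Fix a polynomially bounded o-minimal structure on the real field, and call its sets and maps *definable* [16]. One such structure contains all semialgebraic functions, all real powers, and all analytic functions restricted to compact boxes.

**Definition 1.** A curve $x(t)$, $t\ge t_0$, is *nonoscillating* if, for every definable set $S$, either $(t,x(t))\in S$ for all large $t$ or $(t,x(t))\notin S$ for all large $t$.

Our main result, Theorem 9, states that every solution on $[t_0,\infty)$ of
$$x'=-\nabla_xF(t,x) \tag{3}$$
is nonoscillating, provided that $F$ is definable and $C^1$ and $\nabla_xF$ is locally Lipschitz. The potential need not converge as $t\to\infty$. Theorem 10 gives the consequences for bounded trajectories of the continuous form of (2) with definable schedules.

For potentials independent of time, finite length of bounded trajectories is due to Łojasiewicz and Kurdyka [8]. Thom's gradient conjecture was proved in [9], and a version for definable potentials in [10]. Nonoscillation was obtained recently for analytic potentials [11] and for definable potentials [12]. Results with time dependence include convergence under rapidly decaying perturbations [13] and finite length for definable sweeping processes [14]. To our knowledge, nonoscillation for (3) is new.

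Two ideas are borrowed. Selecting points of nearly minimal slope on level sets goes back to [8, 15]. A length estimate in a compact fibre, over a parameter tending to an ultrafilter, appears in [11, Section 7]. Lemma 7 is an estimate of this kind and uses a similar absorption argument.

Section 2 describes the method, Section 3 contains the proofs, Section 4 gives the example, and Section 5 concludes.

*Notations.* The norm $\|\cdot\|$ is Euclidean, and $\nabla F=\nabla_xF$. The constant $C$ may change from line to line. We write $g\asymp h$ if $g=O(h)$ and $h=O(g)$. The fibre of a set $Z$ over $t$ is $Z_t$.

## 2. Algorithm

Damping the step (2) and letting the damping factor tend to zero gives the following method.

**Algorithm 2.**

*Step 0 (initialization).* Choose $x(1)$, a constant symmetric matrix $B\succeq0$, and piecewise continuous schedules $\lambda(t)$, $\mu(t)>0$, $\sigma(t)>0$ for $t\ge1$.

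*Step 1 (trajectory).* Follow the solution of
$$(B+\mu I+\sigma A^TA)\,x'=-\nabla_xL(x,\lambda,\sigma). \tag{4}$$

*Step 2 (multiplier estimate).* Set $\hat\lambda=\lambda-\sigma(c+Ax')$.

With this notation, (4) reads
$$\nabla f-A^T\hat\lambda=-(B+\mu I)x'. \tag{5}$$

**Remark 3.** In [3], the parameters are updated adaptively and $\sigma$ grows by doubling. Here they follow prescribed schedules. Section 4 shows that some restriction on the schedules is necessary.

## 3. Global Convergence

The following assumptions are needed only for Theorem 10.

**Assumptions.** (A1) The functions $f$ and $c$ are $C^3$ and definable on every compact box. This covers all real analytic data.

(A2) The trajectory exists for all $t\ge1$ and is bounded. The schedules are definable, $\lambda$ is bounded, $\sigma\to\infty$, and $\int^\infty dt/\mu=\infty$.

To prove Theorem 9, we rescale a trajectory of (3) by its distance to a moving definable manifold and show that the rescaled position converges. Induction on the dimension of the manifold then gives nonoscillation.

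### 3.1. Definable Functions

We freely use $C^r$ cell decomposition, definable choice, and dimension theory. We also use the fact that the curves of a uniformly bounded definable family have uniformly bounded length [16].

An *ultrafilter* $\mathfrak p$ on $\mathbb R^d$ means an ultrafilter of definable sets. A property holds *near* $\mathfrak p$ if it holds on a member of $\mathfrak p$. Every definable function has a limit in $[-\infty,\infty]$ along $\mathfrak p$. We call $\mathfrak p$ *open* if all its members have interior points. In that case, finitely many definable functions are always $C^3$ on a common open member. The definable sets containing a tail of the graph of a nonoscillating curve form an ultrafilter.

We need two published theorems.

**(P)** [17] For definable $h:\mathbb R^d\times\mathbb R\to\mathbb R$, there is a finite cover by definable sets on each of which
$$h(q,y)=h_0(q)\,|y-\theta(q)|^\beta\,w(q,y),\qquad y\ne\theta(q),\quad \tfrac12\le w\le2 .$$
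Here $h_0$, $\theta$, $w$, and the power function with exponent $\beta$ are definable.

**(M)** [18] For every ultrafilter $\mathfrak p$ and definable family $(S_\alpha)$, the set $\{\alpha:S_\alpha\in\mathfrak p\}$ is definable.

The next two lemmas are essentially known consequences.

**Lemma 4.** *For definable $h:\mathbb R^d\to\mathbb R$, there are a constant $C$ and a closed nowhere dense definable set $Y$ with the following property. If the segment of half-length $\delta$ centred at $q$ and parallel to the $i$th axis misses $Y$, then $|\partial_ih(q)|\le C|h(q)|/\delta$.*

*Proof.* Apply (P) in the variable $q_i$. Refine the cover into cells so that $\partial_iw$ and $\partial_i^2w$ have constant signs on open cells. Put the other cells and the graphs of the functions $\theta$ into $Y$. On the segment, $|\partial_iw|$ is monotone, so $|\partial_iw(q)|\le2/\delta$. Also $|q_i-\theta|\ge\delta$. The estimate follows by differentiating (P). Take the closure of the union over $i$. $\square$

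**Lemma 5.** *Let $\mathfrak p$ be an ultrafilter on $\mathbb R^d$.*

*(i) There are positive definable functions $\delta_1,\dots,\delta_l$ such that every positive definable function is $\asymp$ a definable product $\delta^\alpha=\prod\delta_i^{\alpha_i}$ near $\mathfrak p$.*

*(ii) If $h(q,\alpha)$ is definable, the germs $h(\cdot,\alpha)$ at $\mathfrak p$ fall into finitely many classes for $\asymp$.*

*Proof.* (i) Use induction on $d$. By (P), the only new generators have the form $|q_d-\theta|$. Suppose $|q_d-\theta_1|$ is not comparable to any function of the first $d-1$ variables. Then every other $|q_d-\theta_2|$ is comparable either to it or to $|\theta_1-\theta_2|$. So one new generator suffices.

(ii) Use induction on the number of parameters, and write $\alpha=(\alpha',y)$. Apply (P) in $y$. Let $\theta_0(\alpha')$ be the limit of $\theta(\cdot,\alpha')$ if this limit is finite, and $0$ otherwise. By (M), $\theta_0$ is definable. Each germ $y-\theta$ is comparable to $1$ or to $\theta-\theta_0$. Apply the induction hypothesis to $h_0$ and $\theta-\theta_0$. $\square$

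A *gauge* is a family of seminorms
$$\Gamma(v)=\sum_i|d\xi_i(q)v|,$$
where the $\xi_i$ are finitely many bounded definable functions.

**Lemma 6.** *Let $\mathfrak p$ be open. On a definable set of pairs $(q,w)$, let $\vartheta(q,w)$ be a definable covector on $\mathbb R^d$, and let $Z(q,w)$ be a bounded definable map. Suppose every definable section $w(q)$ over an open set satisfies*
$$|\vartheta(q,w(q))v|\le\|d[Z(q,w(q))]v\|$$
*for almost every $q$ and all $v$. Then there is a gauge $\Gamma$ such that, near $\mathfrak p$, $|\vartheta(q,w)v|\le\Gamma(v)$ for all $w$ and $v$.*

*Proof.* First, the covectors over each fixed $q$ near $\mathfrak p$ form a bounded set. Otherwise some component $\vartheta_i$ is unbounded over every point of an open box. Choose $w(q,M)$ definably with $|\vartheta_i|\ge M$. Then $\|\partial_i[Z(q,w(q,M))]\|\ge M$ almost everywhere. For large $M$, this contradicts the uniform length bound on lines parallel to the $i$th axis.

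The span of the covectors has a constant dimension $r$ near $\mathfrak p$. Choose sections $w_1,\dots,w_r$ whose covectors span at least half the supremal $r$-dimensional volume. By Cramer's rule, every covector is a combination of these with coefficients in $[-2,2]$. The components of the maps $2Z(q,w_j(q))$ give the gauge. $\square$

### 3.2. A Length Estimate

Let $\mathfrak p$ be an open ultrafilter on $\mathbb R^d$ along which the first coordinate $t$ of $q$ tends to $\infty$. Let $V\subset\mathbb R^d$ be a subspace with a definable family of norms $|\cdot|_q$. Assume that, for every bounded definable $\xi$,
$$\sup\{|d\xi(q)v|:v\in V,\ |v|_q\le1\}\to0\quad\text{along }\mathfrak p. \tag{6}$$

Let $T$ be a set of *states* $\omega=(q,z)$ with $\|z\|\le1$. We assume that $T$ is a finite disjoint union of definable $C^1$ manifolds, on each of which $\omega\mapsto q$ is a submersion. Let the *energy* $E$ be definable and $C^1$ on a neighbourhood of $T$. On each manifold write
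$$dE=p\cdot dz+\eta\,dq,\qquad s=\|p\|,$$
where $p$ is the gradient of $E$ along the fibre over $q$.

Let $X:T\to\mathbb R^d$ be definable with first component $1$. Let $\Gamma_0$ be a gauge that includes $\xi=1/t$, so that $\Gamma_0(X)\ge t^{-2}$. Assume that, near $\mathfrak p$, any two states over the same $q$ satisfy $X-\tilde X\in V$ and
$$|X-\tilde X|_q\le C\big(|E-\tilde E|+s+\tilde s+\Gamma_0(X)+\Gamma_0(\tilde X)\big). \tag{7}$$
Call a locally Lipschitz curve $(q(t),z(t))\in T$, $t\ge t_0$, *admissible* if, almost everywhere, $q'-X\in V$ and
$$|q'-X|_q+\|z'+p\|\le\Gamma_0(q'). \tag{8}$$

**Lemma 7.** *There is $U\in\mathfrak p$ such that every admissible curve with $q(t)\in U$ for all $t$ satisfies $\int^\infty\|z'\|\,dt<\infty$.*

*Proof.* We shrink $U$ finitely many times, independently of the curve. By (6), for each gauge $\Gamma$ that occurs we may assume
$$\Gamma(v)\le\varepsilon|v|_q\qquad(v\in V), \tag{9}$$
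where $\varepsilon$ is as small as the preceding constants require. At almost every time, the curve is tangent to the manifold containing it, so the formula for $dE$ applies.

*Step 1: decomposition by energy.* Let $w(q,e)$ be the infimum of $s$ over states above $q$ with $E=e$. A curve in a fibre, parametrized by energy, satisfies $1\le s\|\partial_ez\|$. Hence $w(q,\cdot)$ has finitely many zeros. Indeed, on an interval of zeros we could select a definable family of curves with $s\le\delta$, and their lengths would be unbounded as $\delta\to0$.

Where $0<w<\infty$, choose definably a state $\bar\omega(q,e)=(q,\bar z)$ with energy $e$ and $s\le2w$. By cell decomposition, finitely many $C^1$ *levels* $e_i(q)$ divide $U\times\mathbb R$ into open *bands* with the following properties. On each band that contains states, $w$ is positive and monotone in $e$, the map $\bar\omega$ is $C^1$ and lies in one manifold, and each coordinate of $\bar z$ is monotone in $e$.

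On such a band, let $\psi(q,e)$ be the integral of $2\|\partial_e\bar z\|_1$ from the lower end to $e$. It is a linear combination of coordinates of $\bar z$ and their limits, so it is bounded and definable. We may take it to be $C^1$. It increases from $0$ to a $C^1$ function $h(q)$, and
$$w\,\partial_e\psi\ge1. \tag{10}$$
Monotonicity shows that $\psi$ extends continuously to the bounding levels. By (10), an energy interval in the band on which $w\le K$ has length at most $CK$.

Put $\Psi=\psi(q,E)$, so that
$$d\Psi=\partial_e\psi\;p\cdot dz+(\partial_q\psi+\partial_e\psi\;\eta)\,dq.$$
Since $s\,\partial_e\psi\ge1$, Lemma 6 applies with $Z=2(\Psi,z)$ and gives a gauge $\Gamma$ such that
$$|(\partial_q\psi+\partial_e\psi\;\eta)v|\le s\,\partial_e\psi\;\Gamma(v). \tag{11}$$
In particular, two states in a band with the same $q$ and $E$ satisfy
$$|(\eta-\tilde\eta)v|\le(s+\tilde s)\Gamma(v). \tag{12}$$
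On a level, apply Lemma 6 to the covectors $(\eta-de_i)/(s+\delta)$, $\delta>0$, with $Z=z$. This gives
$$|(\eta-de_i)v|\le s\,\Gamma(v). \tag{13}$$
We use one gauge $\Gamma\ge\Gamma_0$ for all bands and levels, and include the functions $h$ in it.

Along the curve put $\gamma=\Gamma(q')$. By (8), $p\cdot z'\le-s^2+s\gamma$. In a band, (10) and (11) therefore give
$$\Psi'\le-s/2\quad\text{and}\quad(\Psi-h)'<0\qquad\text{whenever }s\ge4\gamma. \tag{14}$$
At almost every time spent on a level, $(E-e_i)'=0$, so (13) gives $s\le2\gamma$.

*Step 2: one reference velocity.* Call the bands and levels that contain states *pieces*. In piece $j$, choose definably a state $\omega_j(q)$ whose value of $s$ is within $t^{-2}$ of the infimum in that piece over $q$. Put $X_j=X(\omega_j)$ and $g_j=\Gamma(X_j)$.

Consider any state in the piece. By monotonicity, $w\le s+t^{-2}$ between its energy and that of $\omega_j$. The two energies thus differ by at most $C(s+t^{-2})$. Now (7) and (9) give
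$$|X-X_j|_q\le C(s+g_j). \tag{15}$$

Call a state *$i$-slow* if $s\le8\Gamma(X)$ and $|E-e_i|\le t^{-2}$. Shrink $U$ so that, for every $i$, each piece contains $i$-slow states either over all $q\in U$ or over none. By (9) and (15), such a state in piece $j$ has $s\le Cg_j$. If pieces $j$ and $j'$ both contain $i$-slow states, then (7), (9), and (15) give
$$|X_j-X_{j'}|_q\le Cg_j,\qquad g_j\asymp g_{j'}\quad\text{on }U. \tag{16}$$

The pieces visited at arbitrarily large times form a consecutive string. Consider a band and an adjacent level $e_i$ in this string. If the band lies above the level, the curve at some time enters it from that level, and $\Psi$ increases from $0$. If the band lies below, the curve at some time reaches the level from the band, and $\Psi-h$ increases to $0$. In either case, (14) forces $s<4\gamma$ at times in the band arbitrarily close to the contact. Since $\gamma\le2\Gamma(X)$ by (8) and (9), the band contains an $i$-slow state. The level itself contains one unless it is occupied only for a null set of times.

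We can therefore chain (16) along the string. For one index $j$, with $X_*=X_j$ and $g=g_j$, we obtain for almost all large $t$
$$|q'-X_*|_q\le C(s+g),\qquad \gamma\le2g+s/20. \tag{17}$$
The constructions below are made for each of the finitely many indices $j$, so $U$ remains independent of the curve.

*Step 3: the integral of $s$.* Add finitely many levels so that each new band has either $w>10g$ or $w\le10g$ throughout. In the first case, (17) gives $s\ge4\gamma$, and hence $\Psi'\le-s/2$.

In the second case, the band has width $O(g)$. If $e_-$ is its lower level, then $\chi=(E-e_-)/g$ is bounded, and
$$d\chi=g^{-1}p\cdot dz+\vartheta\,dq,\qquad \vartheta=g^{-1}(\eta-de_--\chi\,dg).$$
At the states $\bar\omega$ we have $s\le20g$, so Lemma 6 bounds $\vartheta(\bar\omega)$ by a gauge $\Gamma_1$. By (12), every state in the band satisfies $|\vartheta v|\le\Gamma_1(v)+3s\Gamma(v)/g$. Using (17),
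$$\chi'\le\frac{-s^2+4s\gamma}{g}+\Gamma_1(q')\le-\frac s2+23g+\Gamma_1(q').$$

On each new band, let $\phi$ be $\chi$ in the second case, and $\Psi$ minus its limit at the lower end in the first. Then $\phi$ increases with the energy from $0$ to a bounded definable function $h_\phi(q)$. Enlarge $\Gamma_1$ to include $\Gamma$, these limits, the functions $h_\phi$, and the gauges (13) for the new levels.

Extend $\phi$ by $0$ below its band and by $h_\phi$ above it. Its truncation to $[\delta h_\phi,(1-\delta)h_\phi]$ is locally Lipschitz along the curve. Integrate the derivative of this truncation, let $\delta\downarrow0$, and sum over the bands. On the levels, $s\le2\Gamma_1(q')$ almost everywhere. Hence, for large $t_1<t_2$,
$$\int_{t_1}^{t_2}s\le C+C\int_{t_1}^{t_2}\big(g+\Gamma_1(q')\big). \tag{18}$$

*Step 4: absorption.* Put $g_1=\Gamma_1(X_*)\ge g$. Shrink $U$ so that $d\xi\,X_*$ has constant sign for each $\xi$ in $\Gamma_1$. By (9) and (17), $\Gamma_1(q'-X_*)\le C\varepsilon(s+g_1)$. Each $\xi$ is bounded, so integrating $d\xi\,X_*=\xi'-d\xi(q'-X_*)$ gives
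$$\int_{t_1}^{t_2}g_1\le C+C\varepsilon\int_{t_1}^{t_2}(s+g_1).$$
Together with (18), this yields $\int(s+g_1)\le C+C\varepsilon\int(s+g_1)$ on $[t_1,t_2]$. The constants do not depend on this last choice of $\varepsilon$. Thus $s+g_1$ is integrable, and (8) completes the proof. $\square$

### 3.3. The Case of a Trajectory Close to a Graph

Let $O\subset\mathbb R\times\mathbb R^n$ be open and definable. Let $F:O\to\mathbb R$ be definable and $C^1$, with $\nabla F$ locally Lipschitz. Fix a solution $x(t)$, $t\ge t_0$, of (3). For a definable set $Z$, put $d_Z(t)=\operatorname{dist}(x(t),Z_t)$.

Call a function $R(t)>0$ a *resolved scale* if there is a curve $\bar x(t)$ such that $(\bar x,R)$ is nonoscillating and $x-\bar x=o(R)$. In that case,
$$d_Z/R\ \text{ has a limit in }[0,\infty]\text{ for every definable }Z, \tag{19}$$
because $\operatorname{dist}(\bar x,Z_t)/R$ has one.

A *$k$-graph* is a set $N=\{(t,a(t,u)):(t,u)\in W\}$ with the following properties. The set $W\subset\mathbb R^{1+k}$ is open and definable, with nonempty fibres for large $t$. The map $a$ is definable and $C^1$, some $k$ of its coordinates equal $u$, and $\partial_ua$ is bounded.

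**Lemma 8.** *Let $N$ be a $k$-graph and $r=d_N$. Suppose that $d_Z>0$ eventually and $r=o(d_Z)$ for every definable $Z$ whose fibres have dimension less than $k$. Then either $x$ is nonoscillating or there is a resolved scale $R\asymp r$.*

*Proof.* When $k=0$, the variable $u$ is absent and the estimates involving it are omitted.

*Step 1: the nearest point.* Let $\bar u(t)$ be the $u$-coordinates of $x(t)$. For a closed nowhere dense definable set $Y\supset\partial W$, put $D_Y(t,u)=\operatorname{dist}(u,Y_t)$. Enlarge $Y$ if necessary to make this finite.

Let $Z_t$ be the part of the closure of $N_t$ lying over $Y_t$. It has dimension less than $k$ for large $t$. Lifting to $N_t$ a shortest segment to $Y_t$ gives $d_Z\le C(r+D_Y(t,\bar u))$. Hence, for large $t$,
$$D_Y(t,\bar u)>0,\qquad r=o(D_Y(t,\bar u)). \tag{20}$$
By continuity, $(t,\bar u)$ eventually stays in one open cell of any cell decomposition. It therefore defines an open ultrafilter $\mathfrak p_0$. Any curve $u(t)$ with $u-\bar u=o(D_Y)$ for all $Y$ defines the same ultrafilter.

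For each definable $h(t,u)$, Lemma 4, applied to $h$, $\partial_uh$, and $\partial_ua$, gives a set $Y$ such that
$$\|\partial_uh\|\le\frac{C|h|}{D_Y},\qquad\|\partial_u^2h\|\le\frac{C|h|}{D_Y^2},\qquad\|\partial_u^2a\|\le\frac C{D_Y}. \tag{21}$$
By (20) and (21), $\|x-a(t,u)\|^2$ is strongly convex in $u$ on a ball around $\bar u$ whose radius is a small fixed multiple of $D_Y$. The nearest point $a(t,u^0(t))$ is thus unique and $C^1$, and $\|u^0-\bar u\|\le r$. Let $\Pi(t,u)$ be the orthogonal projector onto the tangent space of $N_t$.

Evaluate definable germs at $\mathfrak p_0$ along $(t,u^0(t))$, and divide the positive germs into
$$H_-=\{\rho:\limsup r/\rho>0\},\qquad H_+=\{\rho:r/\rho\to0\}.$$
Both sets are invariant under positive constant factors. Every element of $H_-$ is $o$ of every element of $H_+$, and each $D_Y$ belongs to $H_+$.

*Step 2: a degenerate case.* Suppose $H_-$ is empty and $r$ has arbitrarily large zeros. Then $(t,a)\in O$ near $\mathfrak p_0$. Put $\nu=(I-\Pi)(\nabla F(t,a)+\partial_ta)$.

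Suppose that $\nu\ne0$ near $\mathfrak p_0$. Consider $\nu\cdot(x-a)/\|\nu\|^2$, with $\nu$ and $a$ evaluated at the nearest point. Its derivative along (3) is continuous near $N$ and equals $-1$ on $N$. It is therefore at most $-1/2$ in a tube of positive definable radius. Since $H_-$ is empty, the trajectory eventually stays in this tube, while the function is bounded in absolute value by $r/\|\nu\|\to0$. This is a contradiction.

Thus $\nu=0$ near $\mathfrak p_0$, and $N$ is locally invariant there. Uniqueness of solutions gives $r=0$ for all large $t$. Then $x=a(t,\bar u)$ is nonoscillating.

From now on, we assume that $H_-\neq\emptyset$ or that $r>0$ eventually.

*Step 3: the base ultrafilter.* Introduce a variable $R>0$. By cell decomposition, the sets
$$\{(t,u)\in W',\ \rho_-<R<\rho_+\},\qquad W'\in\mathfrak p_0,\ \ \rho_-\in H_-\cup\{0\},\ \ \rho_+\in H_+\cup\{\infty\},$$
generate an open ultrafilter $\mathfrak p_1$.

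Take $\delta_1,\dots,\delta_l$ from Lemma 5(i) for $\mathfrak p_0$. If $H_-\ne\emptyset$, consider the sets of definable exponents
$$\{\alpha:\delta^\alpha\in H_-,\ \rho=O(\delta^\alpha)\},\qquad\rho\in H_-.$$
They are nonempty and nested. Choose an ultrafilter $\mathfrak a$ of arbitrary subsets of $\mathbb R^l$ that contains them all. If $H_-=\emptyset$, let $\mathfrak a$ be concentrated at $0$.

Put $q=(t,u,R,\alpha)$. Let $\mathfrak p$ consist of the definable sets $S$ with $\{\alpha:S_\alpha\in\mathfrak p_1\}\in\mathfrak a$. Restrict $\alpha$ to a cell of least dimension in $\mathfrak a$, and use the free coordinates of that cell. Then $\mathfrak p$ is open, since a nowhere dense definable set has fibres with interior only over a lower-dimensional set of $\alpha$.

Let $V$ consist of the vectors with zero $t$- and $\alpha$-components. Denote directional derivatives by subscripts, and put
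$$\langle v,v'\rangle_q=\frac{a_v\cdot a_{v'}+R_vR_{v'}}{R^2},\qquad|v|_q^2=\langle v,v\rangle_q .$$

Fix $S\in\mathfrak p$ and $M>1$. For $q$ near $\mathfrak p$, the set $S$ contains the box
$$\|u'-u\|\le MR,\qquad R/M\le R'\le MR$$
with the same $t$ and $\alpha$. It suffices to check this for fixed $\alpha$ and a generating set of $\mathfrak p_1$. There it follows from (21), because $R/D_Y$, $R/\rho_+$, and $\rho_-/R$ tend to $0$.

Lemma 4 now gives, for every definable $h(q)$,
$$|h_v|\le C_h|h|\,|v|_q\qquad(v\in V,\ q\text{ near }\mathfrak p). \tag{22}$$
For bounded $\xi$, it also gives $R\|\partial_u\xi\|\le C/M$. We may assume that $R\,\partial_R\xi$ has constant sign and is monotone in $R$ on the box. Then $|R\,\partial_R\xi|\le C/\log M$. As $M$ is arbitrary, (6) holds.

*Step 4: the states.* Define
$$b=\sum_i\alpha_i\frac{d\delta_i}{\delta_i},\qquad V_0=\{v\in V:R_v=R\,b(v)\},\qquad\tau=\partial_t+R\,b(\partial_t)\,\partial_R .$$
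Let $\kappa\in\operatorname{range}\Pi$ satisfy $\kappa\cdot a_v=R\,b(v)$ for $v\in V$. These objects are definable jointly in all variables. By (21), $\kappa\to0$ along $\mathfrak p_1$ for each $\alpha$, and hence along $\mathfrak p$. Put
$$G(q,z)=\Pi z+\tfrac12(\|z\|^2-1)\kappa,\qquad Jv=(a_v+R_vz)/R .$$

Let $T$ consist of the pairs $(q,z)$, with $q$ near $\mathfrak p$, such that $G=0$, $\|z\|\le1$, and $(t,a+Rz)\in O$. It is the union of two manifolds, given by $\|z\|<1$ and $\|z\|=1$. Set $V_\omega=V_0$ on the first and $V_\omega=V$ on the second. In both cases the normal space of the fibre is $JV_\omega$, and $\|Jv\|\ge|v|_q/2$ on $V_\omega$. Both manifolds project submersively to the base.

Define the energy by
$$R^2E=F(t,a+Rz)+R\,a_\tau\cdot z+\tfrac12RR_\tau(\|z\|^2-1). \tag{23}$$
Then $\nabla_zE=\nabla F/R+J\tau$. Hence there is a unique $X\in\tau+V_\omega$ such that the fibre gradient is
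$$p=\nabla F/R+JX. \tag{24}$$
Since $G=0$, the value of (23) on $T$ is unchanged if $\tau$ is replaced by any vector of $\tau+V_\omega$.

We verify (7). Take a definable section $z(q)$ of $T$, which lies in one of the two manifolds near $\mathfrak p$. Fix a point $q$. With $\alpha$ fixed, compute in the coordinates $(t,u,\log(R/\delta^\alpha))$, in which $\tau$, $V_0$, and $V$ are constant. Extend the value of $X$ at $q$, and a vector $v\in V$, as constant fields. With $y=Rz$ and $\ell=\log R$, the section satisfies
$$R^2E=F(t,a+y)+a_X\cdot y+\tfrac12\ell_X(\|y\|^2-R^2).$$
Differentiate along $v$ and use (24) at $q$. This gives
$$\frac{(R^2E)_v}{R^2}=-\langle X,v\rangle_q+p\cdot\frac{a_v+y_v}R+\Big(\frac{a_v}R\Big)_X\cdot z+\tfrac12\ell_{vX}(\|z\|^2-1).$$
The function $\ell_v-b(v)$ is constant. The last two terms are therefore the derivative of $a_v\cdot G/R$ along $X$ with $z$ held fixed. As $G=0$, they equal $a_v\cdot G_X/R$. Also $\|a_v+y_v\|\le CR|v|_q$ by (6).

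Let $\Gamma_0$ be a sufficiently large multiple of the gauge formed from $1/t$ and the entries of $\Pi$ and $\kappa$. We have shown that
$$\left|R^{-2}(R^2E)_v+\langle X,v\rangle_q\right|\le C\big(s+\Gamma_0(X)\big)|v|_q .$$
Subtract these relations for two sections, take $v=X-\tilde X$, and apply (22) to $R^2(E-\tilde E)$. This proves (7) for any two sections, with a constant that depends on them.

To get one constant, consider the quotient of the left side of (7) by the bracket on its right side. Choose two sections on which this quotient is at least the smaller of $t$ and half its supremum over the fibre. The quotient is bounded for these sections, and $t\to\infty$. So the supremum is bounded near $\mathfrak p$.

*Step 5: lifting the trajectory.* Take $U$ from Lemma 7. We may assume it is a cell of the form
$$(t,u,\alpha)\in U',\qquad\rho_-(t,u,\alpha)<R<\rho_+(t,u,\alpha).$$
For all $\alpha$ in some member of $\mathfrak a$, we have $U'_\alpha\in\mathfrak p_0$, $\rho_-(\cdot,\alpha)\in H_-\cup\{0\}$, and $\rho_+(\cdot,\alpha)\in H_+\cup\{\infty\}$.

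Suppose $H_-\ne\emptyset$, and fix any $\rho_0\in H_-$. By Lemma 5(ii), these germs $\rho_-(\cdot,\alpha)$ are all $O(\rho_*)$ for a single $\rho_*\in H_-$. By the choice of $\mathfrak a$, we can fix one such $\alpha$ and a constant $M$ for which
$$\rho:=M\delta^\alpha\in H_-,\qquad\rho>2\rho_0+\rho_-(\cdot,\alpha).$$

Write $\rho^0=\rho(t,u^0)$. When $r\ge\rho^0$, set $(u,R)=(u^0,r)$. When $r<\rho^0$, let $u$ be the critical point near $u^0$ of
$$u\mapsto\frac{\|x-a(t,u)\|^2}{\rho(t,u)}+\rho(t,u), \tag{25}$$
and set $R=\rho(t,u)$. In both cases put $z=(x-a)/R$.

To see that this is well defined, suppose $r\le2\rho^0$. Divide (25) by $\rho^0$ and write $u=u^0+\rho^0\zeta$. By (21), on $\|\zeta\|\le1$ the result differs by $o(1)$ in $C^2$ from a constant plus $\|\partial_ua(t,u^0)\zeta\|^2$. So the critical point in this ball is unique, is $C^1$ in $t$, and satisfies $u-u^0=o(\rho^0)$. The critical point equation is exactly $G=0$.

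At this critical point, $\|z\|=1$ holds if and only if $r=\rho^0$, and then $u=u^0$. Moving $x$ along the segment to $a(t,u^0)$ shows, by continuity, that $\|z\|<1$ when $r<\rho^0$. The two definitions thus join to give a locally Lipschitz curve in $T$. The curve $(t,u)$ has ultrafilter $\mathfrak p_0$, and $\rho_-<R<\rho_+$ eventually. Hence $q(t)\in U$ for large $t$.

If $H_-=\emptyset$, take $\alpha=0$ and $(u,R)=(u^0,r)$ throughout. Again $q(t)\in U$ for large $t$.

In all cases, $v=q'-X$ belongs to $V_\omega$ almost everywhere, and (3) and (24) give
$$z'=-p-Jv.$$
Differentiate $G=0$, and note that $z\cdot z'=0$ almost everywhere on $\{\|z\|=1\}$. Since $p\perp Jv$, we obtain
$$\|Jv\|^2=-Jv\cdot z'=\frac{a_v}R\cdot\Big(\Pi'z+\tfrac12(\|z\|^2-1)\kappa'\Big)\le|v|_q\big(\|\Pi'\|+\|\kappa'\|\big).$$
This gives (8), with the multiple in $\Gamma_0$ independent of the curve. By Lemma 7, $z$ converges to some $z_\infty$. Hence
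$$x=a(t,u)+Rz_\infty+o(R),\qquad r/R\to\|z_\infty\|. \tag{26}$$

If $\|z_\infty\|<1$ for some choice of $\rho_0$, then $R=\rho(t,u)$ eventually, so $(u,R)$ is nonoscillating. Moreover $z_\infty\ne0$, because $\rho\in H_-$. By (26), $R$ is a resolved scale and $R\asymp r$.

Otherwise $r>\rho_0$ eventually for every $\rho_0\in H_-$. This includes the case $H_-=\emptyset$. Then $(u^0,r)$ is nonoscillating, with ultrafilter $\mathfrak p_1$, and $(u,R)=(u^0,r)$ eventually. By (26), $r$ is a resolved scale. $\square$

### 3.4. The General Case

**Theorem 9.** *Let $O\subset\mathbb R\times\mathbb R^n$ be open, and let $F:O\to\mathbb R$ be $C^1$ and definable in a polynomially bounded o-minimal structure. Suppose $\nabla_xF$ is locally Lipschitz. Then every solution of (3) on $[t_0,\infty)$ is nonoscillating. Moreover, $h(t,x(t))$ is eventually monotone for every definable function $h$.*

*Proof.* Suppose that $x$ is not nonoscillating. We prove by induction on $k$ that every definable $Z$ with nonempty fibres of dimension at most $k$ for large $t$ admits a resolved scale $R=O(d_Z)$.

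This property passes to finite unions. Indeed, let $R_1$ and $R_2$ serve for $Z_1$ and $Z_2$. By (19), $d_{Z_2}/R_1$ has a limit. If it is positive, $R_1$ serves for the union. If it is zero, then $R_2=o(R_1)$, and $R_2$ serves.

For large $t$, the set $Z$ is a finite union of $j$-graphs with $j\le k$. To see this, split its smooth part according to a coordinate projection with the largest minor on the tangent space of $Z_t$, apply cell decomposition, and repeat on the lower-dimensional remainder. So it suffices to treat a $k$-graph $N$.

Suppose no resolved scale is $O(d_N)$. By (19), $d_N=o(R)$ for every resolved scale $R$. The induction hypothesis then gives the assumption of Lemma 8, which is vacuous for $k=0$. That lemma produces a resolved scale $R\asymp d_N$, a contradiction. This completes the induction.

Now take $Z=\mathbb R\times\mathbb R^n$. Then $d_Z=0$, which contradicts $R>0$. Hence $x$ is nonoscillating.

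Finally, take a cell decomposition on whose cells $h$ is $C^1$. The graph of $x$ eventually stays in one cell. There the derivative of $h(t,x(t))$ is a definable function of $(t,x)$, so its sign is eventually constant. $\square$

We now return to Algorithm 2.

**Theorem 10.** *Suppose that (A1) and (A2) hold.*

*(i) The trajectory of Algorithm 2 is nonoscillating, has finite length, and converges to a point $x^*$. The quantities $f(x)$, $\|c(x)\|$, and the components of $\hat\lambda$ are eventually monotone.*

*(ii) $\nabla f-A^T\hat\lambda\to0$.*

*(iii) Either $\hat\lambda\to\lambda^*$ and $(x^*,\lambda^*)$ is a KKT pair, or $\|\hat\lambda\|\to\infty$ and $\hat\lambda/\|\hat\lambda\|\to\bar\lambda$ with $A(x^*)^T\bar\lambda=0$.*

*(iv) If $c(x^*)\ne0$, the second alternative holds with $\bar\lambda=-c(x^*)/\|c(x^*)\|$. If $c(x^*)=0$ and RCPLD holds at $x^*$, the first alternative holds.*

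*Proof.* We embed (4) in a system of the form (3). Write (4) as $x'=v(t,x)$, and put
$$K=(B+\mu I)^{1/2},\qquad S=\operatorname{diag}\Big(\frac{\mu'}2K^{-2},\ \frac{\sigma'}{2\sigma}I\Big).$$
For $y=(y_1,y_2)\in\mathbb R^n\times\mathbb R^m$ and $x=K^{-1}y_1$, define
$$F(t,y)=L(x,\lambda,\sigma)-\sqrt\sigma\,\big(A(x)v(t,x)\big)^T\big(y_2-\sqrt\sigma\,c(x)\big)-\tfrac12y^TSy .$$
This function is definable and $C^2$ for large $t$ and for $x$ in a bounded open box containing the trajectory. Where $y_2=\sqrt\sigma\,c(x)$, equation (4) gives
$$-\nabla_yF=(Kv,\sqrt\sigma Av)+Sy.$$
The right side is the derivative of $y(t)=(Kx(t),\sqrt\sigma\,c(x(t)))$. So Theorem 9 applies to $y$.

The quantities $x$, $x'$, and $\hat\lambda$ are definable functions of $(t,y)$. The coordinates of $x$ are bounded and eventually monotone, and (i) follows.

Both $\|x'\|$ and $\mu\|x'\|$ have limits. These limits are zero, since $\int\|x'\|<\infty$ and $\int dt/\mu=\infty$. Now (5) gives (ii).

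If $\hat\lambda$ is bounded, it converges. Then $c+Ax'=(\lambda-\hat\lambda)/\sigma\to0$, so $x^*$ is feasible, and (ii) gives the KKT condition. Otherwise $\|\hat\lambda\|\to\infty$. The bounded definable map $\hat\lambda/\|\hat\lambda\|$ converges, and (ii) gives $A(x^*)^T\bar\lambda=0$. This proves (iii). The first statement of (iv) follows from $\hat\lambda/\sigma\to-c(x^*)$.

Finally, suppose that $c(x^*)=0$ and $A$ has constant rank near $x^*$. Let $P$ project orthogonally onto the range of $A(x)$. By (ii), $P\hat\lambda$ is bounded. By the constant rank theorem, $(I-P)c=o(\|c\|)$. Moreover,
$$c'=Ax'=-Pc+P(\lambda-\hat\lambda)/\sigma .$$
Polynomial boundedness gives $\sigma'/\sigma\to0$. Therefore $w=\sigma^2\|c\|^2$ satisfies $w'\le-w+C\sqrt w$ for large $t$, and is bounded. Thus $(I-P)\hat\lambda=(I-P)(\lambda-\sigma c)$ is bounded too, and the first alternative holds. $\square$

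## 4. An Example

Definability of the schedule cannot be replaced by monotonicity, even for a polynomial objective and one linear constraint. Take $B=0$, $\mu=1$, $\lambda=0$, $c(x)=x_3$, and $f=-x_3+Q$, where
$$Q(x)=\big(x_3^2x_1+16(x_2-x_3)(x_2-2x_3)\big)^2+x_3^2(x_2-x_3)^2 .$$
Hold $\sigma=1/\varepsilon$ fixed, with $\varepsilon$ small. Then
$$\Phi=L+\frac\varepsilon2=\frac{(x_3-\varepsilon)^2}{2\varepsilon}+Q$$
decreases along (4).

Start within $\varepsilon^5$ of $(0,2\varepsilon,2\varepsilon)$. While $|x_1|\le1$ and $|x_2|,|x_3|\le3\varepsilon$, we have
$$x_1',\,x_2'=O(\varepsilon^3),\qquad x_3'=-\frac{x_3-\varepsilon}{1+\varepsilon}+O(\varepsilon^4).$$
After time $4\log(1/\varepsilon)$, it follows that $x_1=o(1)$, $x_2=2\varepsilon+o(\varepsilon)$, and $x_3=\varepsilon+O(\varepsilon^4)$. Hence $\Phi=\varepsilon^4(1+o(1))$.

From then on, $x_3=\varepsilon(1+o(1))$, and $\zeta=x_2/x_3$ satisfies
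$$\big(x_1+16(\zeta-1)(\zeta-2)\big)^2+(\zeta-1)^2\le2 .$$
This region is bounded uniformly in $\varepsilon$, and the only critical point of $\Phi$ in it is $(0,\varepsilon,\varepsilon)$. The trajectory converges to that point. On the way, $\zeta$ passes through $3/2$, where $x_1\ge4-\sqrt2$.

Double $\sigma$ once the trajectory is within $(\varepsilon/2)^5$ of $(0,\varepsilon,\varepsilon)$, and repeat. The resulting trajectory is bounded and $\sigma\uparrow\infty$, but $x_1$ exceeds $2$ and returns near $0$ infinitely often.

## 5. Conclusions

Gradient trajectories do not oscillate when the time-dependent potential is $C^1$, has a locally Lipschitz gradient, and is definable in a polynomially bounded structure. Under (A1) and (A2), this gives the continuous regularized augmented Lagrangian method a primal limit, and a limit or limiting direction for its multiplier estimate, without a constraint qualification. The proof uses continuous time and polynomial boundedness. It does not cover the discrete iteration of [3] or its adaptive updates.
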